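\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Worst-Case Curvature of\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input Hessian of a neural network controls how far its gradient explanations can be manipulated. Dombrowski, Anders, M\"uller and Kessel bounded its Frobenius norm in terms of the Frobenius norms of the weights. We replace their bound by the exact worst-case value, for every depth, every choice of norm bounds and every activation function with two bounded derivatives. We also find the exact value when only the spectral norms of the weights are bounded. The first value is approached by networks of width one, and the second is given by a convex program with one variable per layer. Although the second class of networks is far larger, its worst case exceeds that of the first by a factor of at most $(1+\sqrt5)/2$, and this constant is optimal. For tanh, sigmoid, arctan and erf networks the two values coincide.
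\end{abstract}

\section{Introduction}
Explanation maps are a standard way to inspect the predictions of deep neural networks. The simplest map is the gradient of the output with respect to the input, and many others are built from it. Such maps can change completely under small perturbations of the input \cite{fragile,geometry}. The responsible quantity is the input Hessian $H(g)$ of the network $g$, so it is natural to ask what a constraint on the weights guarantees about $H(g)$.

The main theorem of Dombrowski et al.\ \cite[Theorem 1]{source} gives an answer for fully-connected networks with $L$ layers and activations satisfying $|\sigma'|\le\Sigma_1$ and $|\sigma''|\le\Sigma_2$:
\begin{equation}\label{eq:old}
\norm{H(g)}_F\le\sum_{m=1}^L\Big(\prod_{l\le m}\norm{W^{(l)}}_F^2\prod_{l>m}\norm{W^{(l)}}_F\Big)\Sigma_1^{L+m-2}\,\Sigma_2 .
\end{equation}
This estimate has two weaknesses. It treats every neuron as if it had maximal slope and maximal second derivative at the same time. It also uses Frobenius norms, which can exceed spectral norms by the square root of the width in every layer.

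We remove both weaknesses and obtain bounds that cannot be improved using the same information. Our contributions are as follows:
\begin{itemize}
\item We determine the supremum of $\norm{H(g)}_F$ exactly, for every admissible activation, every depth and all norm bounds,
\begin{itemize}
\item under Frobenius constraints on the weights (Theorem~\ref{thm:F}),
\item under spectral constraints on the weights (Theorem~\ref{thm:S}).
\end{itemize}
\item We prove that the ratio of the two suprema never exceeds the golden ratio, and that no smaller constant works (Theorem~\ref{thm:gold}).
\item We give a concavity criterion under which the ratio equals one (Theorem~\ref{thm:equal}), and we apply the results to common activations.
\end{itemize}
For example, for Softplus with parameter $\beta$ and unit norm bounds, \eqref{eq:old} gives $L\beta/4$. The exact value is $\beta/4$ at every depth. With spectral in place of Frobenius constraints it tends to $\beta/\sqrt8$ as the depth grows.

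\subsection{Related Work}
The connection between curvature and manipulability was developed in \cite{fragile,geometry,wang}, and \eqref{eq:old} was used in \cite{source} to motivate weight decay and smooth activations.

The closest results are global bounds on the spectral norm of the Hessian. Singla and Feizi \cite{singla} write the Hessian as a sum over layers and bound each term. Entesari, Sharifi and Fazlyab \cite{entesari} and Sharifi and Fazlyab \cite{sharifi} sharpen this approach with better Lipschitz estimates for subnetworks. Recent work treats the Lipschitz constant of the Hessian \cite{taylor} and interval enclosures \cite{gruendler}. These methods use the entries of the weight matrices, so for a particular network they can beat any bound based on norms alone. As worst-case guarantees they are not sharp: on a Softplus network of width one with unit weights, the global bounds of \cite{singla,entesari} equal $L\beta/4$, as does \eqref{eq:old}. We are not aware of an earlier exact worst-case value for general deep networks.

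Several ideas that we use have precedents. A Softplus neuron of slope close to one has little curvature. This is visible in the normalized curvature of Srinivas et al.\ \cite{srinivas}, and V\'azquez, Lu and Nowicki \cite{vazquez} exploit it to obtain a curvature bound of optimal order for equilibrium networks. Reducing a Frobenius-bounded layer to a single neuron is familiar from generalization bounds \cite{neyshabur,golowich}. Layerwise quadratic inequalities with free multipliers are used for Lipschitz constants in \cite{lipsdp}. Showing that such multipliers lose nothing, by convexifying with many copies and then separating, follows the pattern of the lossless S-procedure \cite{megretski}. Our proofs do not depend on results from these papers.

\section{Theoretical considerations}\label{sec:setup}
We consider networks with $L\ge1$ non-linear layers and a linear read-out,
\[
a^{(0)}=x,\qquad z^{(l)}=W^{(l)}a^{(l-1)}+b^{(l)},\qquad a^{(l)}=\sigma(z^{(l)}),\qquad g(x)=w^Ta^{(L)},\qquad \norm w\le1 .
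\]
The input dimension, the widths and the biases are arbitrary. The networks in \eqref{eq:old} correspond to a single neuron in layer $L$ and $w=1$. Throughout, $\sigma$ is twice differentiable and not affine, and $\Sigma_1=\sup|\sigma'|$ and $\Sigma_2=\sup|\sigma''|$ are finite. We write $\norm\cdot_2\le\norm\cdot_F\le\norm\cdot_*$ for the spectral, Frobenius and nuclear norms of a matrix.

By the mean value inequality, the explanation $h=\nabla g$ satisfies
\begin{equation}\label{eq:manip}
\norm{h(x)-h(x_{\rm adv})}\le \sup_y\norm{H(g)(y)}_2\,\norm{x-x_{\rm adv}},
\end{equation}
and no smaller constant works for all pairs of inputs. The Frobenius norm describes the first-order response to noise, since $\mathbb E\norm{H(g)\,\delta x}^2=\norm{H(g)}_F^2$ for standard Gaussian $\delta x$.

Fix $\rho_1,\dots,\rho_L>0$. Let $\cN_F$ be the class of networks with $\norm{W^{(l)}}_F\le\rho_l$ for all $l$, and let $\cN_2\supset\cN_F$ be the class with $\norm{W^{(l)}}_2\le\rho_l$ for all $l$. Put
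\[
\Lambda=\Sigma_1^L\prod_{l=1}^L\rho_l,\qquad r_m=\Sigma_1^{m-1}\prod_{l\le m}\rho_l .
\]
These are the usual Lipschitz bounds for $g$ and $z^{(m)}$. In this notation \eqref{eq:old} gives the bound $\Lambda\frac{\Sigma_2}{\Sigma_1}\sum_m r_m$.

The activation will enter through its \emph{profile}, the compact set
\[
\cP=\text{closure of }\Big\{\Big(\frac{|\sigma'(z)|}{\Sigma_1},\frac{|\sigma''(z)|}{\Sigma_1}\Big):z\in\R\Big\},
\qquad\text{and through}\qquad \cP_m=\{(s,r_mc):(s,c)\in\cP\}.
\]
Every point $(s,c)$ of the profile has $0\le s\le1$, and at least one has $s=1$. Since $(\sigma')^2$ is not constant, there is also a point with $s,c>0$.

\paragraph{Normalized form} Divide $z^{(m)}$ by $r_m$ and $a^{(m)}$ by $\Sigma_1r_m$. This shows that $g/\Lambda$ is a network with weights $W^{(m)}/\rho_m$, read-out $w$ and activations $\sigma_m(z)=\sigma(r_mz)/(\Sigma_1r_m)$. The pairs $(|\sigma_m'(z)|,|\sigma_m''(z)|)$ form a dense subset of $\cP_m$. All proofs in the appendix use this form, in which every norm bound equals one.

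\section{Optimal bounds for robust explanations}

\subsection{Weight decay}
Weight decay controls Frobenius norms, so we start with $\cN_F$. For a sequence of points $p_m=(s_m,c_m)$ define
\[
C(p_1,\dots,p_n)=\sum_{m=1}^n c_m\prod_{l<m}s_l^2\prod_{m<l\le n}s_l,
\qquad\text{and let}\qquad
\sF=\max_{p_1\in\cP_1,\dots,p_L\in\cP_L}C(p_1,\dots,p_L).
\]
Up to signs, $C$ is the second derivative of a composition of scalar functions. In Appendix~\ref{app:F} we prove the following.

\begin{theorem}\label{thm:F}
For every activation, depth and norm bounds as in Section~\ref{sec:setup},
\[
\sup_{g\in\cN_F}\ \sup_x\ \norm{H(g)(x)}_F=\Lambda\sF .
\]
The same identity holds for the spectral and the nuclear norm of the Hessian. The supremum is approached by networks with one input, one neuron per layer and $w=1$.
\end{theorem}

By \eqref{eq:manip}, $\Lambda\sF$ is therefore the smallest Lipschitz constant shared by the gradient explanations of all networks in $\cN_F$.

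\subsection{Spectral normalization}
Spectral normalization \cite{miyato} leads to the class $\cN_2$. Here a wide layer can divide its work: some neurons pass on the curvature created by later layers, while others create new curvature. The following recursion accounts for this exactly. Given $1=t_0>t_1>\dots>t_L=0$, let
\begin{equation}\label{eq:gamma}
\gamma_0=0,\qquad \gamma_m=\max_{(s,c)\in\cP_m}\Big[s^2\gamma_{m-1}+\frac{c^2}{t_{m-1}-s^4t_m}\Big],
\qquad\text{and put}\qquad \sS^2=\inf_t\gamma_L .
\end{equation}
By induction each $\gamma_m$ is a maximum of convex functions of $t$. Hence $\sS^2$ is the value of a convex program in $L-1$ variables. In Appendix~\ref{app:S} we prove the following.

\begin{theorem}\label{thm:S}
For every activation, depth and norm bounds as in Section~\ref{sec:setup},
\[
\sup_{g\in\cN_2}\ \sup_x\ \norm{H(g)(x)}_F=\Lambda\sS .
\]
\end{theorem}

In particular, any admissible $t$ yields the certificate $\Lambda\sqrt{\gamma_L}$, which depends neither on the widths nor on the input dimension. It also covers convolutional layers, with $\rho_l$ bounding the operator norm of the convolution.

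For very deep networks the program has a closed-form solution. Define
\[
k(s)=\sqrt{(1-s^2)(1-s^4)},
\]
and let $\kappa$ be the least constant such that $c\le\kappa\,k(s)$ on $\cP$, with $\kappa=\infty$ if there is none. The next statement is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:deep}
We always have $\sS\le\kappa\max_mr_m$. If all $r_m$ equal $r$, then $\sS\to\kappa r$ as $L\to\infty$.
\end{corollary}

\subsection{The effect of width}
At width one the two classes coincide. The ratio $\sS/\sF$ thus measures how much curvature a spectrally bounded network can gain from width. Appendix~\ref{app:gold} determines the largest possible gain.

\begin{theorem}\label{thm:gold}
Let $\varphi=(1+\sqrt5)/2$. For every activation, depth and norm bounds as in Section~\ref{sec:setup},
\[
\sF\le\sS\le\varphi\,\sF .
\]
The constant $\varphi$ cannot be replaced by a smaller one, even if all $\rho_l$ equal one.
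\end{theorem}

Bounding the largest singular value of each layer therefore gives the same worst-case protection as bounding the whole Frobenius norm, up to a factor below $1.62$. For many activations nothing is lost at all, as we show in Appendix~\ref{app:equal}.

\begin{theorem}\label{thm:equal}
Suppose that $\psi(u)=\max\{c^2:(s,c)\in\cP,\ s^4\ge u\}$ is concave on $[0,1]$. Then $\sS=\sF$ for every depth and all norm bounds.
\end{theorem}

\paragraph{Note on biases} The upper bounds hold for all biases, including zero. The matching constructions use biases to place each neuron at a chosen point of $\sigma$. Exactness thus refers to networks with biases, as used in practice and in the experiments of \cite{source}.

\section{Analysis of common activations}

\subsection{Robustness from Softplus}
For $\sigma(z)=\beta^{-1}\ln(1+e^{\beta z})$ we have $\Sigma_1=1$ and $\cP=\{(s,\beta s(1-s)):0\le s\le1\}$. With $P_m=s_1\cdots s_m$ and $P_0=1$,
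\[
C(p_1,\dots,p_L)=\beta P_L\sum_m r_m(P_{m-1}-P_m)\le\beta P_L(1-P_L)\max_mr_m\le\frac\beta4\max_mr_m .
\]
Equality holds if $s_m=\frac12$ in one layer with maximal $r_m$ and $s_l=1$ elsewhere. Theorem~\ref{thm:F} becomes
\[
\sup_{g\in\cN_F}\sup_x\norm{H(g)(x)}_F=\frac\beta4\,\max_{1\le m\le L}\ \prod_{l\le m}\rho_l^2\prod_{l>m}\rho_l .
\]
The sum in \eqref{eq:old} is replaced by its largest term. If only the total weight decay penalty is bounded, $\sum_l\norm{W^{(l)}}_F^2\le T$, the weighted AM--GM inequality gives the exact value
\[
\frac\beta4\max_{1\le m\le L}2^m\Big(\frac{T}{L+m}\Big)^{(L+m)/2}.
\]
For spectral constraints, note that
\begin{equation}\label{eq:k}
k(s)=(1-s)(1+s)\sqrt{1+s^2}\ge\sqrt8\,s(1-s),
\end{equation}
and that the ratio of the two sides tends to one as $s\to1$. Hence $\kappa=\beta/\sqrt8$. By Corollary~\ref{cor:deep}, the optimal constant in Theorem~\ref{thm:gold} for Softplus alone is $\sqrt2$.

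\subsection{Other activation functions}
For the standard sigmoidal activations, $c^2$ is a function of $u=s^4$ on the profile:
\[
\begin{array}{c|cccc}
\sigma&\tanh&\text{sigmoid}&\arctan&\operatorname{erf}\\ \hline
\rule{0pt}{2.6ex}c^2&4(u^{1/2}-u^{3/4})&u^{1/2}-u^{3/4}&4(u^{3/4}-u)&-u^{1/2}\ln u
\end{array}
\]
Each of these functions has a negative second derivative on $(0,1)$. Its least non-increasing majorant $\psi$ is then concave too, and Theorem~\ref{thm:equal} applies. For these activations, $\Lambda\sF$ is the exact worst case of both $\norm{H(g)}_F$ and $\norm{H(g)}_2$, over both $\cN_F$ and $\cN_2$, at every finite depth.

\subsection{Comparison with the earlier bound}
The following consequence of Theorem~\ref{thm:S} is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:old}
We always have $\sS\le\frac{\Sigma_2}{\Sigma_1}\sum_mr_m$. The inequality is strict if $L\ge2$ and $\sigma''$ is uniformly continuous.
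\end{corollary}

So \eqref{eq:old} remains true when every Frobenius norm on its right-hand side is replaced by a spectral norm. For $L\ge2$ and all the activations above, Theorem~\ref{thm:S} is strictly better than even this strengthened version.

\section{Conclusion}
We have determined exactly what Frobenius and spectral constraints on the weights guarantee about the Frobenius norm of the input Hessian. In both cases the answer depends on the activation through the joint range of its first two derivatives. Networks of width one are extremal under Frobenius constraints, and they are extremal up to the golden ratio under spectral constraints.

For the spectral norm of the Hessian over $\cN_2$, our results place the worst case between $\Lambda\sF$ and $\Lambda\sS\le\varphi\Lambda\sF$. We have not determined it when $\sS>\sF$. It would also be interesting to find the exact values at a prescribed finite width and for residual architectures.

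\clearpage
\appendix
\begin{center}\huge Appendix\end{center}

\section{Proof of Theorem~\ref{thm:F}}\label{app:F}
\paragraph{Upper bound} For $\eta,\xi\ge0$ let $V_0(\eta,\xi)=\eta$ and
\[
V_m(\eta,\xi)=\max_{p_1\in\cP_1,\dots,p_m\in\cP_m}\Big[\eta\prod_{l\le m}s_l^2+\xi\,C(p_1,\dots,p_m)\Big]=\max_{(s,c)\in\cP_m}V_{m-1}(s^2\eta+c\xi,\,s\xi).
\]
We show by induction on $m$ that every function $f=u^Ta^{(m)}$ with $\norm u\le1$ satisfies
\begin{equation}\label{eq:indF}
\eta\norm{\nabla f}^2+\xi\norm{H(f)}_*\le V_m(\eta,\xi)\qquad\text{for all }\eta,\xi\ge0 .
\end{equation}
The case $m=0$ is clear. For $m\ge1$ write the $i$-th row of $W^{(m)}$ as $\omega_ie_i^T$ with $\omega_i\ge0$ and $\norm{e_i}=1$. Let $f_i=e_i^Ta^{(m-1)}$ and $q_i=|u_i|\omega_i$. Since $\sum_i\omega_i^2\le1$, we have $\omega_i\le1$ and $\sum_iq_i\le1$. Put $(s_i,c_i)=(|\sigma_m'(z_i^{(m)})|,|\sigma_m''(z_i^{(m)})|)$. The chain rule gives
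\begin{align*}
\norm{\nabla f}^2&\le\Big(\sum_iq_is_i\norm{\nabla f_i}\Big)^2\le\sum_iq_is_i^2\norm{\nabla f_i}^2,\\
\norm{H(f)}_*&\le\sum_iq_i\big(s_i\norm{H(f_i)}_*+\omega_ic_i\norm{\nabla f_i}^2\big).
\end{align*}
By the induction hypothesis for the $f_i$, the left-hand side of \eqref{eq:indF} is at most
\[
\sum_iq_iV_{m-1}(s_i^2\eta+c_i\xi,\,s_i\xi)\le V_m(\eta,\xi).
\]
This proves \eqref{eq:indF}. In particular $\norm{H(g)}_*\le V_L(0,1)=\sF$.

\paragraph{Lower bound} Take a network of width one with weights $\epsilon_m\in\{\pm1\}$ and $w\in\{\pm1\}$. For any $z_1,\dots,z_L\in\R$, the biases can be chosen so that these are the pre-activations at $x=0$. Then
\[
g''(0)=\sum_{m=1}^Lw\,\sigma_m''(z_m)\prod_{l<m}\sigma_l'(z_l)^2\prod_{l>m}\epsilon_l\,\sigma_l'(z_l).
\]
Choose $w,\epsilon_L,\dots,\epsilon_2$ in this order so that the terms $m=L,L-1,\dots,1$ are non-negative. Then $g''(0)=C(p_1,\dots,p_L)$ with $p_m=(|\sigma_m'(z_m)|,|\sigma_m''(z_m)|)$. By density, the supremum of these values is $\sF$. Replacing $w$ by $1$ does not change $|g''(0)|$, and all three norms agree for $1\times1$ matrices. \qed

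\section{Proof of Theorem~\ref{thm:S}}\label{app:S}
We first reduce each layer to an operation on two numbers. We then show that wide networks realize every such operation, and conclude by convex separation.

\subsection{Upper bound}\label{app:Supper}
Fix a network and an input. Let $v_m$ and $G_m$ be the gradient and the Hessian of the output as a function of $a^{(m)}$. Thus $v_L=w$, $G_L=0$ and $G_0=H(g)$. With $D_m=\diag(\sigma_m'(z_i^{(m)}))$ and $E_m=\diag(\sigma_m''(z_i^{(m)})\,v_{m,i})$, the chain rule reads
\begin{equation}\label{eq:back}
v_{m-1}=W^{(m)T}D_mv_m,\qquad G_{m-1}=W^{(m)T}(D_mG_mD_m+E_m)W^{(m)} .
\end{equation}
Put $A_m=\norm{G_m}_F^2$ and $B_m=\norm{v_m}^2$.

A \emph{splitting} of a pair $(A,B)\in[0,\infty)^2$ at layer $m$ is a non-empty finite family of terms $(s_i,c_i,\eta_i,\xi_i)$ with
\[
(s_i,c_i)\in\cP_m,\qquad \eta_i,\xi_i\ge0,\qquad \sum_i\eta_i^2=A,\qquad\sum_i\xi_i^2=B .
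\]
Its \emph{outcome} is the pair
\[
A'=\sum_i(s_i^2\eta_i+c_i\xi_i)^2,\qquad B'=\sum_is_i^2\xi_i^2 .
\]

\begin{lemma}\label{lem:split}
There is a splitting of $(A_m,B_m)$ at layer $m$ with $A_{m-1}\le A'$ and $B_{m-1}\le B'$.
\end{lemma}
\begin{proof}
For each neuron $i$ take $(s_i,c_i)=(|\sigma_m'(z_i^{(m)})|,|\sigma_m''(z_i^{(m)})|)$, $\eta_i=|(G_m)_{ii}|$ and $\xi_i=|v_{m,i}|$. Add one term with $s_0=1$, $\xi_0=0$ and $\eta_0^2=\sum_{i\ne j}(G_m)_{ij}^2$. The off-diagonal entries of $D_mG_mD_m+E_m$ are no larger in absolute value than those of $G_m$. The claim follows from \eqref{eq:back} and $\norm{W^{(m)}}_2\le1$.
\end{proof}

For $0<t'<t$, $0\le s\le1$ and $c,\xi\ge0$, maximizing a concave quadratic gives
\begin{equation}\label{eq:quad}
\max_{\eta\ge0}\Big[\frac{(s^2\eta+c\xi)^2}{t}-\frac{\eta^2}{t'}\Big]=\frac{c^2\xi^2}{t-s^4t'} ,
\end{equation}
with maximizer $\eta=s^2t'c\xi/(t-s^4t')$. Fix an admissible sequence $t$. Applying \eqref{eq:quad} to each term of the splitting in Lemma~\ref{lem:split} yields
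\[
\frac{A_{m-1}}{t_{m-1}}+\gamma_{m-1}B_{m-1}\le\frac{A_m}{t_m}+\gamma_mB_m\qquad(1\le m<L).
\]
For $m=L$ all $\eta_i$ vanish, so the left-hand side is at most $\gamma_LB_L\le\gamma_L$. Hence $A_0\le\gamma_L$, and $\norm{H(g)}_F\le\sS$.

\subsection{Realization by wide networks}
An \emph{$m$-tail} is a network consisting of layers $m+1,\dots,L$ and a read-out, with any input dimension and all spectral norms at most one. Let $K_m$ be the closure of the set of pairs $(\norm{H(f)(0)}_F^2,\norm{\nabla f(0)}^2)$ over all $m$-tails $f$. In particular $K_L=\{0\}\times[0,1]$.

Each $K_m$ is bounded, by Lemma~\ref{lem:split} and the estimates $B'\le B$ and $\sqrt{A'}\le\sqrt A+\max_ic_i\sqrt B$. It is also convex. Indeed, if $f_1,f_2$ are $m$-tails and $0\le\mu\le1$, then $\sqrt\mu f_1(y_1)+\sqrt{1-\mu}f_2(y_2)$ is an $m$-tail with block diagonal weights, and its pair is the corresponding convex combination.

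\begin{lemma}\label{lem:real}
If $(A,B)\in K_m$, then the outcome of every splitting of $(A,B)$ at layer $m$ lies in $K_{m-1}$.
\end{lemma}
\begin{proof}
The idea is to spread the Hessian over many copies. The gradient can then be rotated into any position at almost no cost to the Hessian.

Write $\eta_i^2=\pi_iA$ and $\xi_i^2=\pi_i'B$ with probability vectors $\pi,\pi'$. For fixed $\pi,\pi'$ the outcome is continuous in $A$, $B$ and the $(s_i,c_i)$. As $K_{m-1}$ is closed, we may assume that $(A,B)$ is the pair of an $m$-tail $f$, and that $s_i=|\sigma_m'(z_i)|$ and $c_i=\epsilon_i\sigma_m''(z_i)$ for some $z_i\in\R$ and signs $\epsilon_i$. Composing a tail with an orthogonal map gives a tail. We may thus also assume $H(f)(0)=\sqrt A\diag(u)$ for a unit vector $u$.

Consider the $m$-tail $f_n(y_1,\dots,y_n)=n^{-1/2}\sum_{j}f(y_j)$. Its gradient at $0$ has squared norm $B$. Its Hessian $G$ at $0$ consists of $n$ diagonal blocks $\sqrt{A/n}\diag(u)$. For large $n$, divide the blocks into non-empty groups of sizes $n_i$ with $n_i/n\to\pi_i$. Let $v$ be the vector that equals $\epsilon_i\xi_iu/\sqrt{n_i}$ on each block of group $i$.

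Since $\norm v^2=B$, there is a matrix $Q$, either the identity or a reflection in a hyperplane, with $Q\nabla f_n(0)=v$. At $0$, the tail $\hat f(y)=f_n(Qy)$ has gradient $v$ and Hessian $QGQ$, and
\[
\norm{QGQ-G}_F\le2\norm{Q-I}_F\norm G_2\le4\sqrt{A/n}.
\]

Let $z$ be the vector that equals $z_i$ on all coordinates of group $i$. Up to an additive constant,
\[
y\mapsto\hat f\big(\sigma_m(y+z)-\sigma_m(z)\big)
\]
is an $(m-1)$-tail whose first weight matrix is the identity. By \eqref{eq:back}, its gradient at $0$ has squared norm $B'$. Up to an error of Frobenius norm at most $4\sqrt{A/n}$, its Hessian at $0$ is block diagonal, with blocks $(s_i^2\sqrt{A/n}+c_i\xi_i/\sqrt{n_i})\diag(u)$ in group $i$. The squared Frobenius norm of this block diagonal matrix is $\sum_i(s_i^2\sqrt{An_i/n}+c_i\xi_i)^2$, which tends to $A'$.
\end{proof}

Start from $(0,1)\in K_L$ and apply the lemma to one-term splittings with $s,c>0$. This shows that every $K_m$ with $m<L$ contains a point with two positive coordinates.

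\subsection{Lower bound}
For $t>0$ and $\gamma\ge0$ let $J_m(t,\gamma)=\max_{(A,B)\in K_m}(A/t+\gamma B)$.

\begin{lemma}\label{lem:dual}
Let $1\le m<L$ and $J_{m-1}(t,\gamma)<V$. Then there is $t'\in(0,t)$ such that $J_m(t',\gamma')<V$, where $\gamma'=\max_{(s,c)\in\cP_m}[s^2\gamma+c^2/(t-s^4t')]$.
\end{lemma}
\begin{proof}
Choose $V'$ with $J_{m-1}(t,\gamma)<V'<V$. Let $U$ be the set of pairs that have a splitting at layer $m$ with $A'/t+\gamma B'\ge V'$. Splittings can be concatenated, and all their $\eta_i,\xi_i$ can be multiplied by a common factor. Hence $U$ is convex and closed under increasing either coordinate. It is non-empty, because $\cP_m$ has a point with $s=1$. By Lemma~\ref{lem:real} it is disjoint from $K_m$.

There are therefore $(\alpha,\delta)\ne0$ and $\tau$ such that $\alpha A+\delta B$ is at most $\tau$ on $K_m$ and at least $\tau$ on $U$. Since $U$ is closed under increasing coordinates, $\alpha,\delta\ge0$. Since $K_m$ contains a point with positive coordinates, $\tau>0$. We normalize to $\tau=V'$. Any splitting with $A'/t+\gamma B'>0$ can be rescaled so that this quantity equals $V'$. It follows that $A'/t+\gamma B'\le\alpha A+\delta B$ for every splitting of every pair. For one-term splittings this says
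\[
\frac{(s^2\eta+c\xi)^2}{t}+\gamma s^2\xi^2\le\alpha\eta^2+\delta\xi^2\qquad\text{for all }(s,c)\in\cP_m,\ \eta,\xi\ge0 .
\]
Taking $s=1$ and $\xi=0$ gives $\alpha\ge1/t$. For $\varepsilon>0$ put $t'=1/(\alpha+\varepsilon)<t$. Taking $\xi=1$ and using \eqref{eq:quad} gives $\gamma'\le\delta$. Thus $J_m(t',\gamma')\le V'+\varepsilon\max_{K_m}A$, which is less than $V$ for small $\varepsilon$.
\end{proof}

Let $V>\sup_{g,x}\norm{H(g)(x)}_F^2$, so that $V>J_0(1,0)$. Applying Lemma~\ref{lem:dual} for $m=1,\dots,L-1$ produces $1=t_0>\dots>t_{L-1}>0$ with $J_{L-1}(t_{L-1},\gamma_{L-1})<V$. By Lemma~\ref{lem:real}, $K_{L-1}$ contains $(c^2,s^2)$ for every $(s,c)\in\cP_L$. Hence $\sS^2\le\gamma_L<V$. Together with Section~\ref{app:Supper} this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:gold}}\label{app:gold}
The inequality $\sF\le\sS$ follows from $\cN_F\subset\cN_2$ and Theorems~\ref{thm:F} and~\ref{thm:S}. We present the extremal example first and then treat the general case.

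\subsection{Extremal example}
Let $L\ge3$, $\delta=1/L$ and $\rho_l=1$. We specify $\sigma$ through the $C^1$ function $u=\sigma'$. For $z\le\frac12$ let $u'(z)=\max(1-2|z|,0)$ and $u(0)=0$. For $z\ge\frac12$ let $u$ follow a zigzag between $0$ and $1$ with slopes $\pm\delta$. Its start and its corners are rounded, on intervals whose lengths tend to zero, keeping $0\le u\le1$ and $|u'|\le\delta$. Then $\Sigma_1=1$ and $r_m=1$. The profile contains $(0,1)$ and $(1,\delta)$, and all its points satisfy $c\le1-s+\delta s$.

With $P=\prod_ls_l$, a telescoping sum gives
\[
C(p_1,\dots,p_L)\le\sum_m(1-s_m)\prod_{l>m}s_l+L\delta P=(1-P)+P=1 .
\]
So $\sF\le1$. Now fix an admissible $t$. Using the point $(0,1)$ in \eqref{eq:gamma} gives $\gamma_1\ge1$ and $\gamma_L\ge1/t_{L-1}$. Using $(1,\delta)$ and the Cauchy--Schwarz inequality gives
\[
\gamma_L\ge\gamma_1+\sum_{m=2}^{L-1}\frac{\delta^2}{t_{m-1}-t_m}\ge1+\frac{(1-2/L)^2}{1-t_{L-1}} .
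\]
Either $t_{L-1}\le\varphi^{-2}$ or $1-t_{L-1}\le\varphi^{-1}$. In both cases $\gamma_L\ge1+(1-2/L)^2\varphi$, and this tends to $\varphi^2$ as $L\to\infty$. No constant below $\varphi$ is therefore possible.

\subsection{General case}
The first lemma bounds $\sS$ when each profile lies under a simple envelope. The second shows that a bound on $\sF$ forces such an envelope.

\begin{lemma}\label{lem:env}
Let $\lambda,d_1,\dots,d_L\ge0$ and $d=\sum_md_m$. If $c\le d_ms+\lambda k(s)$ on $\cP_m$ for every $m$, then $\sS\le\frac12\big(d+\sqrt{d^2+4\lambda^2}\big)$.
\end{lemma}
\begin{proof}
Use the notation of \eqref{eq:back} and the Frobenius inner product. Choose $M_0$ with $\norm{M_0}_F=1$ and $\langle M_0,G_0\rangle=\norm{G_0}_F$. Define $N_m=W^{(m)}M_{m-1}W^{(m)T}$ and $M_m=D_mN_mD_m$. By \eqref{eq:back}, $\langle M_{m-1},G_{m-1}\rangle=\langle M_m,G_m\rangle+\langle N_m,E_m\rangle$. Hence $\norm{G_0}_F=\sum_m\langle N_m,E_m\rangle$.

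Let $X_m=\norm{M_m}_F^2$, $Y_{m-1}=\norm{D_mv_m}^2$ and $Y_L=1$. Then $\norm{N_m}_F^2\le X_{m-1}$ and $\norm{v_m}^2\le Y_m$. With $s_i=|(D_m)_{ii}|$ we get
\[
\sum_i(1-s_i^4)(N_m)_{ii}^2\le X_{m-1}-X_m,\qquad\sum_i(1-s_i^2)v_{m,i}^2\le Y_m-Y_{m-1}.
\]
In particular all $X_m$ and $Y_m$ lie in $[0,1]$. The hypothesis and the Cauchy--Schwarz inequality give
\[
\langle N_m,E_m\rangle\le d_m\sqrt{X_{m-1}Y_{m-1}}+\lambda\sqrt{(X_{m-1}-X_m)(Y_m-Y_{m-1})}.
\]
Let $n\in\{0,\dots,L-1\}$ maximize $X_nY_n$. Apply Cauchy--Schwarz to the last term, separately over $m\le n$ and over $m>n$. This yields
\[
\norm{G_0}_F\le d\sqrt{X_nY_n}+\lambda\sqrt{(1-X_n)Y_n}+\lambda\sqrt{X_n(1-Y_n)} .
\]
The right-hand side is the bilinear form of $\left(\begin{smallmatrix}d&\lambda\\ \lambda&0\end{smallmatrix}\right)$ at two unit vectors. This matrix has spectral norm $\frac12(d+\sqrt{d^2+4\lambda^2})$, and Theorem~\ref{thm:S} completes the proof.
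\end{proof}

\begin{lemma}\label{lem:thr}
If $\sF<1$, then the hypothesis of Lemma~\ref{lem:env} holds for some $\lambda\in[1,\varphi]$ and some $d_m\ge0$ with $d<\varphi-\lambda^2/\varphi$.
\end{lemma}

The two lemmas imply the theorem. If $\sF<1$, they provide $\lambda$ and $d$ with $\varphi^2-d\varphi-\lambda^2>0$, such that $\sS$ is at most the positive root of $y^2-dy-\lambda^2$. Hence $\sS<\varphi$. Multiplying $\rho_1$ by a constant multiplies all $r_m$, and thus both $\sF$ and $\sS$, by that constant. So $\sS\le\varphi\sF$ in general.

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Since $k'(s)=-s(1+3s^2)/\sqrt{1+s^2}$, the function $k$ is decreasing and concave. We will use $k(0)=1$, $k(0.5)>0.83$ and $k(0.6)>0.74$.

A \emph{subchain} is a choice of points $p_m\in\cP_m$ for a subset of the layers, listed in increasing order of $m$. Its \emph{value} is $C$ of this list, and its \emph{slope} is the product of its $s_m$. Filling the missing layers with points having $s=1$ does not decrease the value. Hence every subchain has value at most $\sF<1$. In particular $c\le\sF$ on every $\cP_m$.

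\emph{Step 1: optimal selections.} For $\lambda\in[1,\varphi]$ let
\[
d_m(\lambda)=\sup\Big\{\frac{c-\lambda k(s)}{s}:(s,c)\in\cP_m,\ s>0\Big\}.
\]
A point with $s=1$ shows $d_m(\lambda)\ge0$. Fix $s_*>0$ with $k(s_*)>\sF$. All points with $s\le s_*$ satisfy $c<\lambda k(s)$, so the supremum is a maximum over the compact set $\cP_m\cap\{s\ge s_*\}$. It follows that $d_m$ is continuous and that the hypothesis of Lemma~\ref{lem:env} holds. Suppose for a contradiction that
\begin{equation}\label{eq:contra}
\sum_md_m(\lambda)\ge\varphi-\frac{\lambda^2}{\varphi}=1-\frac{\lambda^2-1}{\varphi}\qquad\text{for all }\lambda\in[1,\varphi].
\end{equation}

A \emph{$\lambda$-selection} is a choice of a maximizer $(s_m,c_m)$ in every layer. By \eqref{eq:k} it satisfies $c_m/s_m\ge d_m(\lambda)+\sqrt8\lambda(1-s_m)$. Restrict it to a set $I$ of layers, let $P$ be the slope of this subchain, and let $P_{<m}=\prod_{l\in I,\,l<m}s_l\ge P$. Its value is
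\begin{equation}\label{eq:sub}
P\sum_{m\in I}\frac{c_m}{s_m}P_{<m}\ \ge\ P^2\sum_{m\in I}d_m(\lambda)+\sqrt8\,\lambda P(1-P).
\end{equation}
By \eqref{eq:contra}, the slope $P$ of every full $\lambda$-selection therefore satisfies
\[
f_\lambda(P):=\Big(\varphi-\frac{\lambda^2}{\varphi}\Big)P^2+\sqrt8\,\lambda P(1-P)<1 .
\]

\emph{Step 2: a forbidden interval.} The quadratic $f_\lambda$ is strictly concave, and $f_\lambda(1)\le1$. With $y=\lambda P$,
\[
f_\lambda(P)=\sqrt8\,y+\Big(\frac{\varphi}{\lambda^2}-\frac{\sqrt8}{\lambda}-\frac1\varphi\Big)y^2\ge\sqrt8\,y-\frac3\varphi y^2 ,
\]
because $\varphi a^2-\sqrt8a\ge-2/\varphi$ for all real $a$. The last expression exceeds $1.009$ at $y=0.57$ and at $y=0.95$, hence also in between. Let $R_\lambda$ be the larger solution of $f_\lambda=1$. Then $0.95/\lambda\le R_\lambda\le1$ and $R_1=1$. Every $\lambda$-selection is either \emph{low}, meaning $\lambda P\le0.57$, or \emph{high}, meaning $\lambda P\ge0.95$. A high selection has $P>R_\lambda$.

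We also need the estimate
\begin{equation}\label{eq:root}
R_\lambda\ge\lambda^{-3/2}\qquad\text{for }1\le\lambda\le\tfrac54 .
\end{equation}
To see it, write $\lambda=q^2$ and use $q^4-1\le\frac43q(q^3-1)$ for $q\ge1$:
\begin{align*}
\lambda^3\big(f_\lambda(\lambda^{-3/2})-1\big)&=(q^3-1)(\sqrt8q^2-q^3-1)-\frac{q^4-1}{\varphi}\\
&\ge q(q^3-1)\Big(\sqrt8q-q^2-\frac1q-\frac4{3\varphi}\Big).
\end{align*}
The last bracket is concave in $q$. It exceeds $0.004$ at $q=1$ and $0.29$ at $q=1.2$, so it is positive in between. This proves \eqref{eq:root}.

\emph{Step 3: one layer jumps across the interval.} Every $1$-selection is low, since $R_1=1$.

Every $\varphi$-selection is high. Indeed, each of its points satisfies $\varphi k(s_m)\le c_m<1$, so $s_m>0.6=0.57/0.95$. If the selection were low, some initial segment would have slope $P$ with $\varphi P\in[0.57,0.95]$. By \eqref{eq:sub}, this segment would have value at least $\sqrt8\varphi P(1-P)=f_\varphi(P)>1$, which is impossible.

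The set of $\lambda$ admitting a low selection is closed, by compactness and the continuity of the $d_m$. So is the set of $\lambda$ admitting a high selection. These sets are non-empty and cover $[1,\varphi]$, so they intersect. Fix $\lambda$ in the intersection, and turn a low selection into a high one by changing one layer at a time. Every intermediate choice is a $\lambda$-selection. We thus find a low selection that becomes high by a change in a single layer $m$.

Let $(s,c)$ be the point of this low selection in layer $m$, and let $R$ be the product of its other slopes. Since the new slope in layer $m$ is at most one, $R>R_\lambda\ge0.95/\lambda$. Also $\lambda sR\le0.57$. Therefore
\begin{equation}\label{eq:jump}
R_\lambda<R\le1,\qquad s\le0.6,\qquad\lambda k(s)\le c<1 .
\end{equation}

\emph{Step 4: averaging two subchains.} Let $C_-,P_-$ be the value and slope of the part of this selection before layer $m$, and $C_+,P_+$ those of the part after it. An empty part has value $0$ and slope $1$. Thus $R=P_-P_+$. The subchain starting at layer $m$ has value $\tilde C=cP_++s^2C_+$, and the full selection has value $sP_+C_-+P_-^2\tilde C$. Both are less than one. Average them with weights $P_-/(1+P_-)$ and $1/(1+P_-)$, and put $j=s\min(s,\frac12)$. This gives
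\[
1>P_-\tilde C+\frac{s}{1+P_-}P_+C_-\ge Rc+j\,\big(P_-^2C_++P_+C_-\big).
\]
The last bracket is the value of the subchain that omits layer $m$. By \eqref{eq:contra} and \eqref{eq:sub}, it is at least $f_\lambda(R)-d_m(\lambda)R^2$. Since $c=d_m(\lambda)s+\lambda k(s)$ and $s\ge jR$, we obtain
\begin{equation}\label{eq:T}
\Theta(R)<1,\qquad\text{where}\qquad \Theta(y)=\lambda y\,k(s)+jf_\lambda(y).
\end{equation}

\emph{Step 5: the contradiction.} The function $\Theta$ is concave and $R\in[R_\lambda,1]$. To contradict \eqref{eq:T}, it suffices to show $\Theta(1)\ge1$ and $\Theta(R_\lambda)\ge1$. By concavity of $k$ and its values at $0.5$ and $0.6$,
\begin{equation}\label{eq:mid}
0.95\,k(s)+\frac s2\ge1\qquad\text{for }0.5\le s\le0.6 .
\end{equation}
Together with $k(s)\ge1-s^2$, this shows $k(s)+j\ge1$ for all $s\le0.6$. Since $k(s)>0.74$, $j\le0.3$ and $(\lambda+1)/\varphi<2$, we get
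\[
\Theta(1)=k(s)+j+(\lambda-1)\Big(k(s)-j\,\frac{\lambda+1}{\varphi}\Big)\ge1 .
\]
Next, $\Theta(R_\lambda)=\lambda R_\lambda k(s)+j$. If $s\ge0.5$, this is at least one by \eqref{eq:mid}. If $s<0.5$, then
\[
\big((1+s^2)k(s)\big)^2=(1+s^2)(1-s^4)^2\ge1+s^2(1-2s^2-2s^4)\ge1 .
\]
By \eqref{eq:jump}, this implies $\lambda\le1+s^2\le\frac54$. Now \eqref{eq:root} gives
\[
\Theta(R_\lambda)\ge\lambda^{-1/2}\sqrt{1+s^2}\,(1-s^2)+s^2\ge1 .
\]
So \eqref{eq:contra} is false, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:equal}}\label{app:equal}
We claim that for every splitting of $(A,B)$ at layer $m$ there is a single point $(s,c)\in\cP_m$ with
\begin{equation}\label{eq:single}
\sqrt{A'}\le s^2\sqrt A+c\sqrt B,\qquad\sqrt{B'}\le s\sqrt B .
\end{equation}
Starting from $A_L=0$ and $B_L\le1$, Lemma~\ref{lem:split} and \eqref{eq:single} give points $p_m\in\cP_m$ with $\sqrt{A_0}\le C(p_1,\dots,p_L)$. Hence $\sS\le\sF$, and the theorem follows.

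If $B=0$, a point with $s=1$ satisfies \eqref{eq:single}. Assume $B>0$, and put
\[
\psi_m=r_m^2\psi,\qquad \bar u=\frac1B\sum_is_i^4\xi_i^2,\qquad\Phi(u)=\sqrt{uA}+\sqrt{\psi_m(u)B}.
\]
Then $c_i^2\le\psi_m(s_i^4)$, and $B'\le\sqrt{\bar u}\,B$ by Cauchy--Schwarz. It suffices to find $u\in[\bar u,1]$ with $\sqrt{A'}\le\Phi(u)$, because a point of $\cP_m$ attaining $\psi_m(u)$ then satisfies \eqref{eq:single}.

If $A=0$ or $\bar u=1$, the triangle inequality and Jensen's inequality give
\[
\sqrt{A'}\le\sqrt A+\Big(\sum_ic_i^2\xi_i^2\Big)^{1/2}\le\Phi(\bar u).
\]
So let $A>0$ and $\bar u<1$. Choose a unit vector $\omega$ with $\sqrt{A'}=\sum_i\omega_i(s_i^2\eta_i+c_i\xi_i)$. The inequalities of Cauchy--Schwarz and Jensen give $\sqrt{A'}\le\Phi(\sum_i\omega_i^2s_i^4)$. We are done unless $\Phi(u_0)>\Phi(\bar u)$ for some $u_0<\bar u$, which we now assume.

In this case $0<\bar u<1$, and $\psi_m(\bar u)\ge(1-\bar u)\psi_m(0)>0$. Let $\ell(u)=\alpha-\mu u$ be a supporting line, so that $\ell\ge\psi_m$ with equality at $\bar u$. Then $\alpha>0$ and $\mu\le\alpha$. The concave function $\sqrt{uA}+\sqrt{\ell(u)B}$ is larger at $u_0$ than at $\bar u$. Its derivative at $\bar u$ is therefore negative, that is, $\sqrt{A/\bar u}<\mu\sqrt{B/\ell(\bar u)}$.

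Put $\theta=\sqrt{A/\bar u}/\Phi(\bar u)$, so that $1-\theta\bar u=\sqrt{\ell(\bar u)B}/\Phi(\bar u)$. The last inequality becomes $\theta\ell(\bar u)<\mu(1-\theta\bar u)$, or $\theta\alpha<\mu$. Thus $0<\theta<1$, and
\[
\frac{\ell(u)}{1-\theta u}=\frac\mu\theta-\frac{\mu/\theta-\alpha}{1-\theta u}
\]
is concave on $[0,1]$. By \eqref{eq:quad} with $t=1$ and $t'=\theta$, and by Jensen's inequality,
\[
A'\le\frac A\theta+\sum_i\frac{\ell(s_i^4)\,\xi_i^2}{1-\theta s_i^4}\le\frac A\theta+\frac{\ell(\bar u)B}{1-\theta\bar u}=\Phi(\bar u)^2 .
\]
This proves the claim. \qed

\section{Proofs of the corollaries}\label{app:cor}
Each $\cP_m$ contains a point with $s=1$ and a point with $c>0$. Hence $0<\gamma_1\le\dots\le\gamma_L$ for every admissible $t$.

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
For finite $\kappa$, the upper bound is Lemma~\ref{lem:env} with $d_m=0$ and $\lambda=\kappa\max_mr_m$. For the limit, fix $(s,c)\in\cP$ and $n\ge1$. Let $L\ge n^2$ and let $t$ be admissible. On some block of $n$ consecutive layers, $t$ decreases by at most $1/n$ in total. There $t_{m-1}-s^4t_m\le1-s^4+1/n$. Using the point $(s,rc)$ throughout this block gives
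\[
\gamma_L\ge\frac{r^2c^2\,(1+s^2+\dots+s^{2n-2})}{1-s^4+1/n}.
\]
As $n\to\infty$, the right-hand side tends to $r^2c^2/k(s)^2$ if $s<1$, and to infinity if $s=1$ and $c>0$. Taking the supremum over $\cP$ gives $\liminf_{L\to\infty}\sS\ge\kappa r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
Let $\bar c=\Sigma_2/\Sigma_1$ and $\bar r=\sum_mr_m$, and choose $t_{m-1}-t_m=r_m/\bar r$. Then $\gamma_m\le\gamma_{m-1}+\bar c^2r_m\bar r$, so $\gamma_L\le\bar c^2\bar r^2$. If $L\ge2$, then $\gamma_{L-1}>0$, and equality in the step $m=L$ requires $(1,\bar c)\in\cP$.

Suppose that $\sigma''$ is uniformly continuous. Then there is $\varepsilon>0$ such that, whenever $|\sigma''(z)|\ge\Sigma_2/2$, the function $\sigma''$ has constant sign and absolute value at least $\Sigma_2/4$ on $[z-\varepsilon,z+\varepsilon]$. This forces $|\sigma'(z)|\le\Sigma_1-\varepsilon\Sigma_2/4$. Hence $(1,\bar c)\notin\cP$, and the inequality is strict.
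\end{proof}

\end{document}
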